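\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ee}{\mathbf{e}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{The Cost per Level of Expressing Fractals by Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dym, Sober and Daubechies showed that the $k$-th set generated by a totally disconnected affine Iterated Function System (IFS) is expressed by a ReLU network with $\OO(k)$ parameters. Their network holds a copy of all $J$ maps of the IFS at each of the $k$ levels, whereas the known lower bounds would allow it to store the maps once and spend $\log J$ parameters per level. We prove that in the worst case the repetition is unavoidable. There are Cantor sets on the line which require $(J-1)(k-1)$ nonzero weights, in any architecture and with any real weights, and for which $(J+\OO(\sqrt J))k$ parameters suffice. Slightly below half of this size, a network is affine on all but an exponentially small fraction of the pieces of the set. In $\RR^d$, with a cube as initial set and $J\ge 2d$, the worst-case number of parameters is $\Theta(Jd^2k)$. These examples contract strongly, and we show why: for most Cantor sets with $J$ allowed digits in base $b$, the cost per level is $\Theta(\min\{J,\log b\})$. One consequence is that, for some recurrent networks, unrolling gives an asymptotically smallest feedforward network.
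\end{abstract}

\bigskip
A deep ReLU network can have exponentially more linear regions than parameters \cite{montufar,telgarsky}, and self-similar objects provide natural examples \cite{ddfhp}. Dym, Sober and Daubechies \cite{dsd} proved that the $k$-th set $C_k$ generated by a totally disconnected affine IFS is expressed exactly by a network of constant width and depth $\OO(k)$. Malach and Shalev-Shwartz \cite{mss} gave a similar construction for classification with a margin. Constant width and linear depth have since been obtained for iterates of refinement operators, first on the line \cite{refinable} and recently on general lattices \cite{gb}.

The networks of \cite{dsd,mss} repeat one block $k$ times, and the block contains the inverses of all the maps of the IFS. For $J$ maps on $\RR^d$, their size is therefore at least the \emph{product} of $k$ and the number of coefficients of the IFS, which is about $Jd^2$. The lower bounds known to us give only a \emph{sum}. Counting linear regions, as in \cite{mss,gb}, shows that $k\log_2J$ neurons are needed. Counting dimensions, as in \cite[Lemma 3]{dsd}, gives at most $J(d^2+d)$ parameters for any $k$, since that many numbers determine $C_k$. On the line with $k=J$, this leaves the range from $J\log J$ to $J^2$ open.

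There is reason to suspect that the sum is closer to the truth. In circuit complexity, many evaluations of one table can be much cheaper together than separately \cite{paul}. We will see that this saving does occur for fractals: Cantor sets with $J$ digits in a base of size polynomial in $J$ need only $\OO((k+J)\log J)$ parameters.

We show that the product is nevertheless the right answer in the worst case, and on the line we find the leading constant for maps with a common ratio. The idea is to count dimensions once at every scale. If the pieces of the fractal are small and in general position, a network cannot place a breakpoint in all the children of a piece without spending about $J$ weights \emph{after} it first places a breakpoint in the piece itself. The weights spent at different scales are then distinct, and their numbers add up. The count at a single scale is the classical transcendence degree argument of algebraic complexity \cite{bcs}. Our contribution is to make it additive over scales.

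\section{Problem setup and main results}

\subsection{Neural network notation}
We allow every feedforward architecture, including sparse layers and skip connections.

\begin{Definition}[Network]
A \emph{network} on $\RR^d$ is a sequence of neurons $h_i=\relu(g_i)$, $i=1,\dots,n$, where $g_i$ is a bias plus a weighted sum of the input coordinates and of $h_1,\dots,h_{i-1}$. Each output is a bias plus a weighted sum of inputs and neurons. A nonzero weight is called an \emph{edge}, and the \emph{size} of the network is its number of edges.
\end{Definition}

Weights and biases are arbitrary real numbers. Biases are free in our lower bounds, and our upper bounds remain true when they are counted. A fully connected network of width $W\ge d$ with $L\ge1$ hidden layers has size at most $2W^2L$. Thus a lower bound on size also applies to the parameter count $W^2L$ used in \cite{dsd}. All constants implied by $\OO$, $\Omega$ and $\Theta$ below are absolute.

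\subsection{Iterated function systems}
In this paper an IFS consists of $J\ge2$ invertible affine contractions $f_1,\dots,f_J$ of $\RR^d$. Following \cite{dsd}, a nonempty compact set $C_0$ is \emph{nice} if the sets $f_jC_0$ are pairwise disjoint subsets of $C_0$. Our nice sets will be intervals or cubes. For a word $w=j_1\cdots j_k$ put $f_w=f_{j_1}\circ\dots\circ f_{j_k}$. We call $f_wC_0$ a \emph{cell} of level $k$, and the cells $f_{wj}C_0$ its \emph{children}. The $J^k$ cells of level $k$ are disjoint. Their union is $C_k$, and $K=\bigcap_kC_k$ is the attractor.

\begin{Definition}[Indicator]
A continuous piecewise linear (CPwL) function $\varphi$ is an \emph{indicator} of $C_k$ if $\{\varphi\ge0\}=C_k$. We denote by $S_k$ the least size of a network whose output is an indicator of $C_k$.
\end{Definition}

All our lower bounds on $S_k$ hold under the weaker requirement
\begin{equation}\label{eq:weak}
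K\subseteq\{\varphi\ge0\}\subseteq C_k .
\end{equation}

\subsubsection{Examples}
\textbf{Cantor sets with real digits.} Given distinct $a_1,\dots,a_J\in(0,1)$, the interval $C_0=[0,1]$ is nice for
\begin{equation}\label{eq:line}
f_j(x)=rx+a_j,\qquad j=1,\dots,J,
\end{equation}
whenever $r>0$ is small enough.

\medskip\noindent
\textbf{Cantor sets in base $b$.} Let $b\ge3$ be an integer, and let $D$ be a set of $J$ even digits from $\{0,\dots,b-1\}$. Then $C_0=[0,1]$ is nice for
\begin{equation}\label{eq:base}
f_a(x)=(x+a)/b,\qquad a\in D.
\end{equation}
The middle-thirds set is the case $b=3$, $D=\{0,2\}$.

\subsection{Main results}
\begin{Theorem}\label{thm:line}
Let $a_1,\dots,a_J\in(0,1)$ be algebraically independent over $\QQ$. There is $r_0>0$ such that for all $0<r<r_0$ and all $k\ge1$, the IFS \eqref{eq:line} satisfies
\[
(J-1)(k-1)\ \le\ S_k\ \le\ \bigl(J+\OO(\sqrt J)\bigr)k .
\]
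Moreover, at least $(\sqrt{2J}-3/2)(k-1)$ neurons are necessary, and the network giving the upper bound has $\OO(\sqrt J\,k)$ neurons.
\end{Theorem}

Almost every choice of digits satisfies the hypothesis. The number $r_0$ does not depend on $k$, so a single IFS is hard at all levels.

It was observed in \cite{dsd} that a recurrent architecture makes the number of parameters independent of $k$. The network in Theorem~\ref{thm:line} is $k$ repetitions of one block with $p=J+\OO(\sqrt J)$ parameters. By the lower bound, every feedforward network with the same decision region has $(1-o(1))pk$ edges as $p,k\to\infty$. So unrolling a recurrent network cannot in general be improved by any constant factor.

The obstruction also applies to approximate classification.

\begin{Theorem}\label{thm:average}
In the setting of Theorem~\ref{thm:line}, let $0<\varepsilon<1/2$. A network of size at most $(\frac12-\varepsilon)(J-1)k$ is affine on all but a fraction $e^{-2\varepsilon^2k}$ of the cells of level $k$.
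\end{Theorem}

For example, in each cell of level $k$ label the centers of the $J$ children positive, and the centers of the $J-1$ gaps between them negative. The labels alternate, so the sign of an affine function is correct on at most $J$ of these points. Hence, on a uniformly chosen labeled point, the accuracy of such a network exceeds that of the constant positive classifier by at most $e^{-2\varepsilon^2k}$.

In higher dimension the linear parts of the maps must also be paid for at every level.

\begin{Theorem}\label{thm:dim}
Let $C_0=[-1,1]^d$.
\begin{enumerate}
\item For every IFS with $J$ maps for which $C_0$ is nice, $C_k$ has a fully connected indicator of width $5d+1$ and depth $2Jk$. In particular $S_k=\OO(Jd^2k)$.
\item If $J\ge2d$, there is such an IFS with $S_k=\Omega(Jd^2k)$ for all $k\ge10$.
\end{enumerate}
\end{Theorem}

For the cube, \cite[Theorem 1]{dsd} gives width $W_0=5dJ$ and depth $L_0k$ with $L_0=\Theta(\log(Jd))$. Theorem~\ref{thm:dim} shows that for $J\ge 2d$ the count $W_0^2L_0$ can be reduced by a factor of order $J\log(Jd)$, and no further. The reduction is only a rearrangement of that sparse construction; the new part is the lower bound. In Appendix~\ref{app} we extend it to $16\le J<2d$, with a loss of $\log d/\log J$.

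Our last result determines, for Cantor sets in base $b$, how strong the contraction has to be.

\begin{Theorem}\label{thm:base}
Consider the IFS \eqref{eq:base}, and let $\mu=\min\{J,\log_2b\}$.
\begin{enumerate}
\item For every $D$ and $k$ we have $S_k=\OO(\mu k+J\log J)$.
\item For all but a fraction $b^{-J/4}$ of the sets $D$ of $J$ even digits, $S_k\ge\mu(k-1)/32$ for all $k$.
\end{enumerate}
For these sets $D$, it follows that $S_k=\Theta(\mu k)$ for all $k\ge J$.
\end{Theorem}

Thus for typical digits the cost per level is of order $J$ exactly when the base is at least exponential in $J$.

Section~\ref{sec:prelim} collects elementary facts. Theorem~\ref{thm:line} is proved in Section~\ref{sec:line}, and Theorems~\ref{thm:dim} and~\ref{thm:base} in Sections~\ref{sec:dim} and~\ref{sec:base}. The proof of Theorem~\ref{thm:average} is in Appendix~\ref{app}.

\section{Theoretical preliminaries}\label{sec:prelim}

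\subsection{Basic actions}
A real number $t$ can be stored in the two neurons $\relu(t),\relu(-t)$. A linear combination, minimum or maximum of two stored numbers then costs $\OO(1)$ parameters. A CPwL function of one stored number with $q\ge1$ knots costs $\OO(q)$ parameters.

Suppose that $T\circ f_j$ is the identity on $C_0$ for every $j$. By \cite[Lemma 2]{dsd}, $x\in C_k$ if and only if $x,Tx,\dots,T^{k-1}x\in C_1$. So if $\rho\ge0$ vanishes exactly on $C_1$, and $T,\rho$ are CPwL, then
\begin{equation}\label{eq:iterate}
\varphi(x)=-\sum_{s=0}^{k-1}\rho(T^sx)
\end{equation}
is an indicator of $C_k$.

In the other direction we use an observation from the proof of \cite[Theorem 2]{mss}.

\begin{Lemma}\label{lem:nonaffine}
Let $\varphi$ satisfy \eqref{eq:weak}. If a segment contains two points of $K$ lying in different cells of some level $s\le k$, then $\varphi$ is not affine on it.
\end{Lemma}
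\begin{proof}
Otherwise $\varphi\ge0$ on the segment joining the two points. This is a connected subset of $C_k\subseteq C_s$ meeting two of the disjoint compact cells of level $s$, which is impossible.
\end{proof}

\subsection{Cutting an interval}\label{sub:cut}
Here networks have one input, and intervals are compact and of positive length.

\begin{Definition}[Cutting]
A network \emph{cuts} an interval $I$ if one of its neurons is not affine on $I$. In that case $t(I)$ is the index of the first such neuron.
\end{Definition}

If the output is not affine on $I$, then $I$ is cut. If $I'\subseteq I$ is cut, then so is $I$, and $t(I)\le t(I')$.

A neuron with no incoming edge is constant and can be absorbed into later biases. Removing such neurons repeatedly, and discarding the output, gives a \emph{reduced} network which cuts the same intervals. A reduced network with $E$ edges has $n\le E$ neurons.

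For $\sigma\subseteq\{1,\dots,i-1\}$, replace $\relu$ by the identity at the neurons in $\sigma$, and by zero at the other neurons preceding $i$. This turns $g_i$ into an affine function
\begin{equation}\label{eq:forms}
g_{i,\sigma}(x)=U_{i,\sigma}\,x+V_{i,\sigma}.
\end{equation}
There are fewer than $2^n$ pairs $(i,\sigma)$. The coefficients $U_{i,\sigma},V_{i,\sigma}$ are integer polynomials of degree at most $n$ in the weights and biases, determined by $i$, $\sigma$ and the graph of the network.

If $h_1,\dots,h_{i-1}$ are affine on $I$, then each of $g_1,\dots,g_{i-1}$ is affine on $I$, and is either nonnegative or nonpositive throughout $I$. Hence $g_i=g_{i,\sigma}$ on $I$, where $\sigma$ records the nonnegative ones. In this situation $h_i$ fails to be affine on $I$ exactly when $g_{i,\sigma}$ has strictly opposite signs at the endpoints. In particular,
\begin{equation}\label{eq:zero}
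\text{the interior of a cut interval contains a point }-V_{i,\sigma}/U_{i,\sigma}\text{ with }U_{i,\sigma}\ne0 .
\end{equation}

\section{Proof of Theorem~\ref{thm:line}}\label{sec:line}
The proof has four steps.
\begin{enumerate}
\item A network with $E$ edges cuts at most $E$ cells of level one (Lemma~\ref{lem:generic}).
\item In any network, the neurons from the first cut of a cell to the first cuts of its children form a smaller network, which cuts cells of level one (Lemma~\ref{lem:window}).
\item Passing repeatedly to the child that is cut last, we find $J-1$ new edges at every level (Lemma~\ref{lem:sum}).
\item A square table of the digits gives a block with $J+\OO(\sqrt J)$ parameters (Section~\ref{sub:upper}).
\end{enumerate}

\subsection{A single level}
\begin{Lemma}\label{lem:generic}
Let $a_1,\dots,a_J\in\RR$ be algebraically independent over $\QQ$. There is $r_0>0$ such that for any intervals $I_j\subset(a_j-r_0,a_j+r_0)$, a network with $E$ edges cuts at most $E$ of $I_1,\dots,I_J$.
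\end{Lemma}
\begin{proof}
We may assume that the network is reduced and that $1\le E<J$. Go through the $n$ neurons in order. Divide each $g_i$ by the absolute value of one of its incoming weights, and multiply the weights leaving $h_i$ by the same number. Each neuron is only multiplied by a positive constant, so the same intervals are cut. Now $n$ weights equal $\pm1$. The other $E-n$ weights and the $n$ biases form a vector $\theta\in\RR^E$.

Fix the graph, and the positions and signs of the normalized weights. The quotients $-V_{i,\sigma}/U_{i,\sigma}$ with $U_{i,\sigma}\not\equiv0$ belong to the field of rational functions in $E$ variables over $\QQ$. Therefore every $(E+1)$-tuple of them is annihilated by a nonzero polynomial with rational coefficients. Choose one such polynomial for each tuple, each normalized graph and each $E<J$. This gives a finite list of polynomials, depending only on $J$.

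No polynomial $Q$ in the list vanishes at a tuple $(a_{j_0},\dots,a_{j_E})$ with distinct indices. Choose $r_0$ so that this stays true when every coordinate is moved by less than $r_0$. If the network cut $E+1$ intervals $I_{j_0},\dots,I_{j_E}$, then by \eqref{eq:zero} they would contain points $y_0,\dots,y_E$ which are values at $\theta$ of the quotients above, with nonvanishing denominators. Then $Q(y_0,\dots,y_E)=0$ for some $Q$ in the list, a contradiction.
\end{proof}

\subsection{Adding up the levels}
The next two lemmas hold for any IFS on $\RR$ with a nice interval $C_0$, and any network. Let $\deg(i)$ be the number of edges entering neuron $i$. If a child $I'$ of a cell $I$ is cut, put
\[
\Delta(I,I')=\sum_{t(I)<i\le t(I')}\deg(i).
\]

\begin{Lemma}\label{lem:window}
Suppose that $m\ge1$ given children of a cell $I$ are cut, and let $I'$ be one of them with $t(I')$ maximal. Then some network with $t(I')-t(I)+1$ neurons and at most $\Delta(I,I')+1$ edges cuts at least $m$ cells of level one.
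\end{Lemma}
\begin{proof}
Write $I=f_wC_0$, $t=t(I)$ and $t'=t(I')$, and substitute $x=f_w(y)$. For $y\in C_0$, the input $x$ and the neurons $h_1,\dots,h_{t-1}$ are affine functions of $y$. Hence for $t\le i\le t'$ and $y\in C_0$,
\[
g_i=\alpha_iy+\beta_i+\sum_{t\le l<i}\omega_{il}h_l ,
\]
where the $\omega_{il}$ are the original weights and $\alpha_i,\beta_i$ are constants. These equations define a network with input $y$, whose neurons agree on $C_0$ with $h_t\circ f_w,\dots,h_{t'}\circ f_w$.

Its first neuron has only one edge, from $y$. For $i>t$, the weight $\alpha_i$ can be nonzero only if neuron $i$ originally had an edge from the input or from a neuron preceding $t$. So neuron $i$ now has at most $\deg(i)$ edges, and the total is at most $\Delta(I,I')+1$.

If $f_{wj}C_0$ is one of the given children, then $i=t(f_{wj}C_0)$ lies between $t$ and $t'$, and $h_i\circ f_w$ is not affine on $f_jC_0$. Thus the new network cuts $f_jC_0$.
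\end{proof}

\begin{Lemma}\label{lem:sum}
Suppose that cutting all cells of level one requires at least $\kappa$ edges. Then cutting all cells of level $s$ requires at least $(\kappa-1)s$ edges and at least $(\sqrt{2\kappa}-3/2)s$ neurons.
\end{Lemma}
\begin{proof}
All cells of level at most $s$ are cut. Let $I_0=C_0$, and for $l=1,\dots,s$ let $I_l$ be a child of $I_{l-1}$ with $t(I_l)$ maximal. Lemma~\ref{lem:window}, applied to all the children, gives $\Delta(I_{l-1},I_l)\ge\kappa-1$. The index ranges $t(I_{l-1})<i\le t(I_l)$ are disjoint, so summing over $l$ proves the first claim.

A network with one input and $n$ neurons has at most $n(n+1)/2$ edges entering its neurons. So the network of Lemma~\ref{lem:window} has at least $\sqrt{2\kappa}-1/2$ neurons, that is, $t(I_l)-t(I_{l-1})\ge\sqrt{2\kappa}-3/2$. Summing proves the second claim.
\end{proof}

Now take $r_0$ from Lemma~\ref{lem:generic}, decreased if necessary so that $[0,1]$ is nice for all $r<r_0$. The hypothesis of Lemma~\ref{lem:sum} holds with $\kappa=J$. Every cell contains points of $K$, so by Lemma~\ref{lem:nonaffine} a network satisfying \eqref{eq:weak} cuts all cells of level $k-1$. Both lower bounds of Theorem~\ref{thm:line} follow.

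\subsection{Construction of $T$ and $\rho$}\label{sub:upper}
This construction applies to any maps $x\mapsto rx+a_j$ with $r>0$ for which $[0,1]$ is nice. Let $q=\lceil\sqrt J\rceil$. Write the digits in increasing order in at most $q$ rows of length $q$, completing the last row with the dummy values $2,4,6,\dots$. Let $a_{u,v}$ be the entry in row $u$ and column $v$. Let $H_u$ be the convex hull of the cells belonging to the true digits of row $u$. The intervals $H_u$ are disjoint.

For each row take a nonnegative trapezoid function $R_u$, equal to $1$ on $H_u$ and to $0$ on the other hulls, and store its value in one neuron. Next form the $q$ neurons
\[
c_v(x)=\relu\Bigl(\sum_ua_{u,v}R_u(x)\Bigr).
\]
They use at most $q^2\le J+2\sqrt J+1$ edges, and $c_v(x)=a_{u,v}$ for $x\in H_u$.

Let $\delta>0$ be less than half of every gap between cells of level one. Let $\beta$ and $\psi$ be the CPwL functions with knots $-\delta,0,r,r+\delta$ which vanish outside $(-\delta,r+\delta)$ and satisfy $\beta(t)=1$ and $\psi(t)=t/r$ on $[0,r]$. Define
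\[
T(x)=\relu\Bigl(\sum_v\psi\bigl(x-c_v(x)\bigr)\Bigr),\qquad
\rho(x)=\operatorname{dist}\Bigl(x,\bigcup_uH_u\Bigr)+\relu\Bigl(1-\sum_v\beta\bigl(x-c_v(x)\bigr)\Bigr).
\]
For $x\in H_u$, at most one column contributes to the sums, and a dummy entry never does. Hence $T(x)=(x-a_j)/r$ on $[a_j,a_j+r]$, and $\rho\ge0$ vanishes exactly on $C_1$.

Apart from the table, this block has $\OO(q)$ edges and neurons. Each of $T$ and $\rho$ can be stored in one neuron, so sizes add when blocks are composed. Formula \eqref{eq:iterate} gives the upper bounds. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{sec:dim}

\subsection{Construction of a narrow network}
We treat the maps one after another, where \cite{dsd} treats them side by side. Let $y_{j,c}(x)$ be coordinate $c$ of $f_j^{-1}(x)$, and put
\[
\eta_j=\sum_{c=1}^d\bigl(\relu(y_{j,c}-1)+\relu(-y_{j,c}-1)\bigr).
\]
This is the $\ell^1$ distance from $f_j^{-1}(x)$ to the cube. Choose $\delta>0$ so that the sets $\{\eta_j<\delta\}$ are disjoint, and then $\Lambda>0$ so that $y_{j,c}+1\le\Lambda\delta$ on $C_1$ for all $j,c$. Define
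\[
\rho=1-\sum_j\relu(1-\eta_j/\delta),\qquad
T_c=-1+\sum_j\relu(y_{j,c}+1-\Lambda\eta_j).
\]
Then $\rho\ge0$ vanishes exactly on $C_1$. On $f_jC_0$ only the $j$-th term of $T_c$ can be nonzero, and $T=f_j^{-1}$ there.

The terms with a given $j$ take two layers of at most $2d$ neurons. Another $2d$ neurons carry the current point, $d$ neurons carry the partial sums for $T$, and one neuron accumulates the terms $\relu(1-\eta_j/\delta)$ over all levels. So \eqref{eq:iterate} has width $5d+1$ and depth $2Jk$.

\subsection{Construction of a hard IFS}\label{sub:hard}
For $d\le5$, take $f_j(\xi)=r\xi+(a_j,0,\dots,0)$, with $a_j$ as in Theorem~\ref{thm:line} and $r$ small. Restricting a network to the first axis and applying Lemmas~\ref{lem:nonaffine}, \ref{lem:generic} and~\ref{lem:sum} gives $S_k\ge(J-1)(k-1)$, which suffices.

For $d\ge6$ we arrange that $\Omega(Jd^2)$ words of length five preserve the first axis, and that each displays a different matrix entry as its digit. Each word computes the entry in auxiliary coordinates, copies it, and undoes the computation. This device comes from reversible computing \cite{bennett,boc}.

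Let $m=\lfloor(d-1)/2\rfloor\ge d/4$ and $N=\lfloor(J-3m)/2\rfloor$. Since $J\ge2d$, we have $N\ge J/8$. Write points as $\xi=(x,y,z)\in\RR\times\RR^m\times\RR^m$. If $d$ is even there is one more coordinate, which every map only rescales and which we omit. Let $A_1,\dots,A_N$ be $m\times m$ matrices whose $M=Nm^2$ entries lie in $(0,1/m)$ and are algebraically independent over $\QQ$. Put $\lambda=1/(10J)$, let $0<r<1$, and consider the invertible affine maps
\begin{align*}
\mathrm{Load}_v(\xi)&=(rx,\ ry,\ rz+\ee_v), &
\mathrm{Mul}_j^{\pm}(\xi)&=(x,\ y\pm A_jz,\ z),\\
\mathrm{Read}_u(\xi)&=(x+y_u,\ y,\ z), &
\mathrm{Clear}_v(\xi)&=(x,\ y,\ z-\lambda^4\ee_v),
\end{align*}
where $1\le u,v\le m$, $1\le j\le N$, and $\ee_v$ is a standard basis vector. There are $3m+2N\in\{J-1,J\}$ of them. List them as $G_1,\dots,G_J$, adding the identity if needed, and define
\begin{equation}\label{eq:hard}
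f_i(\xi)=\lambda G_i(\xi)+(5\lambda i,0,0).
\end{equation}
The linear part of $G_i$ has norm at most $2$, so $f_i$ is a contraction. Also $G_iC_0\subseteq[-2,2]^d$. Hence $f_iC_0\subseteq C_0$, and the first coordinate on $f_iC_0$ is within $2\lambda$ of $5\lambda i$. Thus $C_0$ is nice.

Fix $(j,u,v)$ and apply to $(x,0,0)$ the maps $f_i$ corresponding to the following five operations, in the order shown. After each step the auxiliary coordinates are
\[
\begin{array}{c|ccccc}
&\mathrm{Load}_v&\mathrm{Mul}_j^+&\mathrm{Read}_u&\mathrm{Mul}_j^-&\mathrm{Clear}_v\\\hline
y&0&\lambda^2A_j\ee_v&\lambda^3A_j\ee_v&0&0\\
z&\lambda\ee_v&\lambda^2\ee_v&\lambda^3\ee_v&\lambda^4\ee_v&0
\end{array}
\]
So the composition preserves the first axis, and acts on it by
\begin{equation}\label{eq:sub}
x\mapsto\lambda^5r\,x+\lambda^5(A_j)_{uv}+\gamma_{j,u,v},
\end{equation}
where $\gamma_{j,u,v}$ is a rational number independent of $r$.

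The $M\ge Jd^2/128>2$ maps \eqref{eq:sub} form an IFS on the line. They come from distinct words of equal length, so $[-1,1]$ is nice for this IFS, and its attractor lies in $K$. Its digits are algebraically independent and do not depend on $r$. By Lemma~\ref{lem:generic}, we can fix $r$ so small that cutting all its cells of level one requires $M$ edges.

Take a network satisfying \eqref{eq:weak} for \eqref{eq:hard} and restrict it to the first axis, which adds no edges. Let $s=\lfloor k/5\rfloor-1$. Each cell of level $s$ of \eqref{eq:sub} contains points of $K$ in different cells of level $5(s+1)\le k$ of \eqref{eq:hard}, so it is cut by Lemma~\ref{lem:nonaffine}. Lemma~\ref{lem:sum} gives
\[
S_k\ge(M-1)\bigl(\lfloor k/5\rfloor-1\bigr),
\]
which is $\Omega(Jd^2k)$ for $k\ge10$. \qed

\section{Proof of Theorem~\ref{thm:base}}\label{sec:base}

\subsection{Construction by sorting}
Section~\ref{sub:upper} gives $S_k=\OO(Jk)$, so it remains to show $S_k=\OO(k\log b+J\log J)$. We first extract the digits without consulting $D$, using bit extraction as in \cite{bmm}. We then test them against $D$ in batches, in the spirit of \cite{paul}.

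Let $\chi(t)=\relu(2t+1)-\relu(2t)$, which is $0$ for $t\le-1/2$ and $1$ for $t\ge0$. With $B=\lceil\log_2b\rceil$, define
\[
y_B=bx/2,\qquad y_l=y_{l+1}-2^l\chi(y_{l+1}-2^l)\quad(l=B-1,\dots,0),\qquad T(x)=2y_0 .
\]
If $x\in f_a[0,1]$ with $a$ even, then $y_B\in[a/2,a/2+1/2]$, and the recursion removes the binary digits of the integer $a/2$ one at a time. Hence $T(x)=bx-a$. With $\OO(k\log b)$ parameters we compute $x_s=T^sx$ and $\alpha_s=bx_{s-1}-x_s$ for $s=1,\dots,k$. For every real $x$,
\begin{equation}\label{eq:digits}
x\in C_k\iff\alpha_1,\dots,\alpha_k\in D\ \text{ and }\ x_k\in[0,1].
\end{equation}
The forward implication follows from the formula for $T$, and the converse from the identity $x_{s-1}=(x_s+\alpha_s)/b$.

Split the numbers $\alpha_s$ into $\lceil k/J\rceil$ batches of at most $J$. Sort each batch together with the $J$ constants in $D$, obtaining $z_1\le\dots\le z_n$. A sorting network with $\OO(n\log n)$ comparators exists \cite{aks}, so this costs $\OO(J\log J)$ parameters. The quantity
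\begin{equation}\label{eq:batch}
1-J+\sum_{i<n}\min\{z_{i+1}-z_i,\,1\}
\end{equation}
is the length of $\bigcup_i[z_i,z_i+1]$ minus $J$. The intervals $[a,a+1]$, $a\in D$, are separated by gaps and have total length $J$, and adding any other unit interval increases that length. So \eqref{eq:batch} is nonnegative, and it vanishes exactly when the whole batch lies in $D$.

Add up \eqref{eq:batch} over the batches, add $\operatorname{dist}(x_k,[0,1])$, and change the sign. By \eqref{eq:digits} this is an indicator of $C_k$. It has $\OO(k\log b+(k+J)\log J)$ parameters, and $J\le b$.

\subsection{Random digits}
A network with one edge cuts at most one cell of level one. Lemmas~\ref{lem:nonaffine} and~\ref{lem:sum} therefore give $S_k\ge k-1$ for every $D$, which settles the case $\mu<32$.

Let $\mu\ge32$ and $E=\lfloor\mu/16\rfloor$, so that $b\ge2^{32}$, $2^E\le b^{1/16}$ and $J\ge16E$. Define the \emph{cut set} of a network as the set of $a\in\{0,\dots,b-1\}$ for which it cuts $[a/b,(a+1)/b]$. By \eqref{eq:zero}, a network with at most $E$ edges has a cut set of at most $2^E$ elements.

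To count the possible cut sets we use Warren's theorem \cite{warren}, in the form given in \cite{gj}: $m$ real polynomials of degree at most $\ell$ in $p\le m$ variables take at most $(8e\ell m/p)^p$ sign vectors in $\{-,0,+\}^m$.

A reduced network with at most $E$ edges has at most $2E$ weights and biases, and the number of possible graphs is at most $\sum_{n\le E}2^{n(n+1)/2}\le b^E$. Fix the graph. Going through the neurons in order, as in Section~\ref{sub:cut}, we see that the cut set is determined by the signs of the numbers $g_{i,\sigma}(a/b)$, $a=0,\dots,b$. These are at most $(b+1)2^E$ polynomials of degree at most $E$ in the parameters. So each graph yields at most
\[
\bigl(4e(b+1)2^E\bigr)^{2E}\le b^{3E}
\]
cut sets, and there are at most $b^{4E}$ in all.

A uniformly random set $D$ of $J$ even digits lies in a given cut set with probability at most $(2^E/\lceil b/2\rceil)^J\le b^{-J/2}$. Hence, except with probability $b^{4E-J/2}\le b^{-J/4}$, cutting all cells of level one requires $E+1$ edges. Lemmas~\ref{lem:nonaffine} and~\ref{lem:sum} then give $S_k\ge E(k-1)\ge\mu(k-1)/32$ for all $k$.

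The last assertion of the theorem follows since $\log_2J\le\mu$. \qed

\section{Future work}
Theorem~\ref{thm:dim} leaves the leading constant open. In view of Theorem~\ref{thm:line}, one may ask whether the worst-case cost per level is $(1+o(1))J(d^2+d)$ as $J\to\infty$, that is, one weight for each coefficient of the IFS. We also do not know the cost per level for real digits and ratios that are only polynomially small in $J$. There the sorting construction does not apply directly, because reading a digit seems to require knowing the previous ones.

\begin{thebibliography}{99}
\bibitem{aks} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3, 1983.
\bibitem{bmm} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} 17, 1973.
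\bibitem{boc} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{refinable} I. Daubechies, R. DeVore, N. Dym et al. Neural network approximation of refinable functions. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{ddfhp} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.
\bibitem{dsd} N. Dym, B. Sober and I. Daubechies. Expression of fractals through neural network functions. arXiv:1905.11345, 2019.
\bibitem{gb} T. Gantumur and B. Bolorkhuu. Atlas selectors and residual memory for exact ReLU realization of lattice refinement iterates. arXiv:2612.33135, 2026.
\bibitem{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
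\bibitem{mss} E. Malach and S. Shalev-Shwartz. Is deeper better only when shallow is good? arXiv:1903.03488, 2019.
\bibitem{montufar} G. Mont\'ufar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. \emph{NeurIPS}, 2014.
\bibitem{paul} W. J. Paul. Realizing Boolean functions on disjoint sets of variables. \emph{Theoret. Comput. Sci.} 2, 1976.
\bibitem{telgarsky} M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}

\appendix
\section{Additional proofs}\label{app}

\paragraph{Proof of Theorem~\ref{thm:average}.}
Let $I_0=C_0$, and let $I_s$ be a uniformly random child of $I_{s-1}$, so that $I_k$ is a uniformly random cell of level $k$. Put $X_s=\Delta(I_{s-1},I_s)$ if $I_s$ is cut, and $X_s=\infty$ otherwise.

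Fix $I_{s-1}$ and an integer $P\ge0$. If $m\ge1$ of its children give $X_s\le P$, then Lemma~\ref{lem:window} yields a network with at most $P+1$ edges cutting $m$ cells of level one. Lemma~\ref{lem:generic} gives $m\le P+1$. Thus
\[
\Pr[X_s\le P\mid I_{s-1}]\le(P+1)/J .
\]
So, given the past, $X_s$ stochastically dominates the uniform distribution on $\{0,\dots,J-1\}$. Hoeffding's lemma for that distribution gives, for $\tau>0$,
\[
\mathbb E\bigl[e^{-\tau X_s/(J-1)}\mid I_{s-1}\bigr]\le e^{-\tau/2+\tau^2/8}.
\]
If $I_k$ is cut, then $X_1,\dots,X_k$ count disjoint sets of edges, so their sum is at most $(\frac12-\varepsilon)(J-1)k$. By Markov's inequality this has probability at most $e^{k(-\tau\varepsilon+\tau^2/8)}$. Taking $\tau=4\varepsilon$ gives $e^{-2\varepsilon^2k}$. On a cell that is not cut, the output is affine. \qed

\paragraph{Fewer maps than dimensions.}
\begin{Lemma}
For $16\le J<2d$ there is an IFS with $J$ maps and nice set $[-1,1]^d$ such that $S_k=\Omega(Jd^2k\log J/\log d)$ for all $k\ge c\log d/\log J$, where $c$ is an absolute constant.
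\end{Lemma}
\begin{proof}
We modify Section~\ref{sub:hard} so that coordinates are selected by short words. Let $m\ge d/4$ be the largest odd integer not exceeding $(d-1)/2$. Index the coordinates of $y$ and $z$ by $\mathbb Z/m\mathbb Z$; the remaining coordinates other than $x$ are only rescaled. Let $N=\lfloor J/8\rfloor$, let $q\ge2$ be the largest power of two not exceeding $J/8$, and put $\ell=\lceil\log_qm\rceil=\OO(\log d/\log J)$.

The maps $\pi_t(i)=qi+t$, $0\le t<q$, are permutations of $\mathbb Z/m\mathbb Z$. For each index $v$, some composition $\Pi_v$ of exactly $\ell$ of them takes $0$ to $v$. Let a permutation act on $\RR^m$ by $\ee_i\mapsto\ee_{\pi(i)}$. As operations take $\mathrm{Load}_0$, $\mathrm{Read}_0$, the $2N$ maps $\mathrm{Mul}_j^\pm$, the $4q$ maps applying one $\pi_t^{\pm1}$ to $y$ or to $z$, and the map $\mathrm{Clear}$ subtracting $\lambda^{4\ell+4}\ee_0$ from $z$. There are $3+2N+4q\le J$ of them. Complete the list with identities and define the IFS by \eqref{eq:hard}. The cube is nice as before.

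For each $(j,u,v)$ apply, in this order,
\[
\mathrm{Load}_0,\quad\Pi_v\text{ on }z,\quad\mathrm{Mul}_j^+,\quad\Pi_u^{-1}\text{ on }y,\quad\mathrm{Read}_0,\quad\Pi_u\text{ on }y,\quad\mathrm{Mul}_j^-,\quad\Pi_v^{-1}\text{ on }z,\quad\mathrm{Clear}.
\]
This is a word of length $n=4\ell+5$. It preserves the first axis and acts there as in \eqref{eq:sub}, with $\lambda^n$ in place of $\lambda^5$. For small $r$, the argument of Section~\ref{sub:hard} gives $S_k\ge(Nm^2-1)(\lfloor k/n\rfloor-1)$, which is the stated bound for $k\ge2n$.
\end{proof}

\end{document}
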